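# Horizon-free Reach-avoid Guarantees for Stochastic Systems by Relabelling Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a non-linear stochastic system must be known in order to certify a reach-avoid specification over the infinite time horizon. Existing certificates and abstractions pay for model and discretization errors at every step. Under Gaussian noise of level $\sigma$, they can therefore require accuracy $e^{-\Omega(1/\sigma^2)}$. We prove that accuracy of order $\sigma^{m+1}$ always suffices in dimension $m\ge2$, whatever the policy, the probability threshold and the running time of the system. The exponent $m+1$ is optimal.

The proof rests on a dimension-free inequality. It shows that every reach-avoid supermartingale (RASM) becomes robust after a concave relabelling of its level sets. In fixed dimension, we obtain a polynomial-time algorithm that returns a policy and an RASM whose failure probability is within a factor $1+\eta$ of the best possible. It also works from sampled transitions of unknown dynamics. For policy verification, we prove that its number of evaluations of the dynamics is optimal among all sound verifiers, up to logarithmic factors.

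## 1 Introduction

A formal guarantee for a controller is always derived from finite information. The dynamics is known to some accuracy, and a verifier examines finitely many states. Both limitations introduce a small error at each step, while a reach-avoid specification places no bound on the number of steps.

Žikelić, Lechner, Henzinger and Chatterjee (2023) introduced *reach-avoid supermartingales (RASMs)* to obtain infinite-horizon guarantees for Lipschitz systems. One motivation was that the error of a finite abstraction accumulates over time. However, the horizon also enters the verification of an RASM. An RASM decreases in expectation by some $\epsilon>0$, and this margin has to absorb the error. If the system typically runs for $T$ steps, then $\epsilon$ is at most of order $1/T$. Under Gaussian noise of level $\sigma$, a stable equilibrium outside the target can make $T$ exponential in $1/\sigma^2$.

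In this work, we show that the dependence on the horizon can be removed. We keep the level sets of an RASM and change only the values assigned to them. A concave change of values creates additional expected decrease through Jensen's inequality. We prove that a few small kinks create enough decrease to cancel the error at every state. Each kink weakens the probability bound once, but can be used at every step.

**Contributions.**

1. We prove a relabelling inequality for arbitrary families of transition distributions. Its cost depends on covering numbers of the family and an absolute constant (Theorem 1).
2. For Gaussian noise, we show that an error of size $\delta$ at every step changes the success and failure probabilities by a factor of at most $\exp(O(\delta/\sigma^{m+1}))$. The errors may be adversarial, and the dynamics need only be measurable (Theorem 2).
3. We give a fully polynomial approximation scheme, in fixed dimension, for certified reach-avoid control of Lipschitz systems with Gaussian noise. Its cost does not depend on the horizon or on how small the failure probability is (Theorem 3).
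4. We determine the worst-case cost of sound verification. For $L$-Lipschitz closed loops and constant accuracy, it is $(L/\sigma^{m+1})^m$ evaluations, up to logarithmic factors (Theorem 4). The existing Lipschitz-based verifiers can need exponentially many (Proposition 1).

## 2 Related Work

**Supermartingale certificates** Badings et al. (2025) verify the logarithm of an RASM, which greatly improves the dependence on the probability threshold. The dependence on the horizon remains. Converse theorems establish the existence of reach-avoid certificates (Xue 2024; Xue and Ong 2026), including continuous and polynomial ones (Xue 2026), and of $\omega$-regular certificates (Abate et al. 2026). Our question is how much accuracy and computation a nearly optimal certificate requires.

**Abstractions and learning** Standard abstraction errors grow linearly with the horizon (Abate et al. 2010). Tkachev and Abate (2014) treat the infinite horizon by truncating it, at a cost governed by the absorption rate. For unknown finite systems, infinite-horizon objectives are not learnable without further assumptions (Yang, Littman, and Carbin 2022). Akshay, Bansal, and Mahla (2026) transfer a ranking supermartingale between models when the error is below its relative margin. They obtain sample bounds in terms of the least transition probability. In our setting, the absorption rate, the margin and the least transition probability can all be exponentially small.

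**Relative perturbation bounds** The closest earlier results concern finite chains. If the transition probabilities of an $N$-state chain change by factors $1\pm a$, its stationary probabilities change by factors $e^{O(Na)}$ (O'Cinneide 1993; see also Freidlin and Wentzell 2012, Chapter 6). There are refinements (Thiede, Van Koten, and Weare 2015), related results for hitting probabilities and games (Betz and Le Roux 2016; Solan 2003; Chatterjee 2012), and applications to learning (Bazille et al. 2020). These bounds do not directly control discretization. A grid of mesh $\tau$ has $N=\tau^{-m}$ and $a$ of order $\tau$, so $Na$ diverges under refinement. Theorem 1 replaces $N$ by a quantity that stays bounded, and also produces a certificate.

**Noise and memory** Hellman and Cover (1970) showed that finite memory limits the detection of a small bias, even with unlimited time. Our lower bound embeds a counter of their kind in a Lipschitz system. Braverman, Grigo, and Rojas (2012) showed that noise makes invariant measures computable, efficiently so under analyticity assumptions. Our distance between distributions is inspired by Wang's (1997) dimension-free Harnack inequality and by Gaussian differential privacy (Dong, Roth, and Su 2022). Harnack inequalities lose a constant at each application. Ours has no such loss, because the relabelling is adapted to the function.

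## 3 Preliminaries

We consider systems of the form
$$\mathbf x_{t+1}=\mathrm{clip}\big(f(\mathbf x_t,\mathbf u_t)+\sigma\omega_t\big).$$
The state space is $\mathcal X=[0,1]^m$, the action space is $\mathcal U=[0,1]^n$, and $f:\mathcal X\times\mathcal U\to\mathcal X$ is Borel. The $\omega_t$ are independent standard Gaussian vectors, $\sigma\in(0,1]$, and $\mathrm{clip}$ projects each coordinate onto $[0,1]$.

A Borel policy $\pi:\mathcal X\to\mathcal U$ defines the *closed loop* $g(\mathbf x)=f(\mathbf x,\pi(\mathbf x))$. We write $\nu_{\mathbf z}$ for the law of $\mathrm{clip}(\mathbf z+\sigma\omega)$, and $\nu V$ for $\int V\,d\nu$.

**Assumptions** We take $m\ge2$. Norms are Euclidean unless stated otherwise, and constants in $O(\cdot)$ depend only on $m$ and $n$. Lipschitz continuity is assumed only where stated.

**Probabilistic reach-avoid problem** We are given Borel sets $\mathcal X_0,\mathcal X_t,\mathcal X_u$ of initial, target and unsafe states, with $\mathcal X_t\cap\mathcal X_u=\emptyset$. A trajectory *succeeds* if it reaches $\mathcal X_t$ without first visiting $\mathcal X_u$. Otherwise it *fails*.

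**Definition 1** (Žikelić et al. 2023). A continuous function $V:\mathcal X\to[0,\infty)$ is an *RASM* for $g$ with threshold $p\in[0,1)$ if:

1. $V\le1$ on $\mathcal X_0$;
2. $V\ge\frac1{1-p}$ on $\mathcal X_u$;
3. for some $\epsilon>0$, we have $\nu_{g(\mathbf x)}V\le V(\mathbf x)-\epsilon$ whenever $\mathbf x\notin\mathcal X_t$ and $V(\mathbf x)<\frac1{1-p}$.

Theorem 1 of that paper states that an RASM implies success with probability at least $p$ from every initial state. The original definition also imposes condition 3 where $V=\frac1{1-p}$. The soundness proof uses neither this case nor continuity of $g$. The version above is that of Badings et al. (2025).

## 4 Theoretical Results

We first work on an arbitrary measurable space and then return to control systems.

**Comparing distributions** Shifting a Gaussian slightly changes the logarithm of a probability $u$ at a rate of at most $\sqrt{2\log(1/u)}$. The following distance is calibrated to this rate.

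**Definition 2.** Fix $R\ge1$. For $u\in[0,1]$, let
$$\rho(u)=\min\Big\{R,\sqrt{1+2\log(1/u)}\Big\},\qquad \theta(u)=\int_u^1\frac{dv}{v\rho(v)}.$$
For probability measures $\nu,\nu'$, let
$$\Delta(\nu,\nu')=\sup_E|\theta(\nu(E))-\theta(\nu'(E))|,$$
where $E$ ranges over events that are not null for both. For a nonempty family $\mathcal P$ of probability measures, let $N(r)$ be the least number of classes of $\Delta$-diameter at most $r$ that cover $\mathcal P$. Set
$$H(\mathcal P)=\sum_{s\in\{1,2,4,\dots\},\ s\le R}s\,N(s/16).$$

The distance $\Delta$ satisfies the triangle inequality and does not increase under measurable maps. It is at most $\sup_E|\log(\nu(E)/\nu'(E))|$, with equality when $R=1$.

**Relabelling level sets** The following inequality is our main tool.

**Theorem 1.** *Let $H=H(\mathcal P)$ be finite, let $0\le a\le1/(4000H)$, and let $V\ge0$ be bounded and measurable. There is a concave piecewise linear function $\Psi$ with $\Psi(0)=0$, at most $H$ kinks and slopes in $[1,1+4000aH]$, such that*
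$$\nu'(\Psi\circ V)\le\Psi(\nu V)\tag{1}$$
*for every $\nu\in\mathcal P$ and every probability measure $\nu'$ with $\Delta(\nu,\nu')\le a$.*

Complete proofs are in the Appendix. Here we describe the idea. A kink at level $t$ lowers the expectation under $\nu$ in proportion to $\min\{\nu(V-t)^+,\nu(t-V)^+\}$. Passing from $\nu$ to $\nu'$ raises it by at most $O(a)$ times a weighted mean deviation of $V$. For a single $\nu$, one kink at the mean therefore suffices.

The difficulty is to serve infinitely many distributions, whose means and deviations may differ by arbitrarily large factors. We split the deviation according to the rarity of the events that cause it. At each scale of rarity, the useful kink positions for a distribution form an interval. We show that the intervals of nearby distributions intersect pairwise, so they all share one kink.

**Comparison to finite chains** For the rows of an $N$-state chain and $R=1$, we have $H\le N$. This matches the order of the classical bounds. But $H$ is also finite for every kernel on a compact Euclidean state space whose log-density is uniformly Lipschitz in the current state. For Gaussian noise, a larger $R$ gives the optimal exponent.

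**Robustness of reach-avoid guarantees** Let
$$\kappa=8000\,(18\sqrt m)^m\,\sigma^{-(m+1)}.$$

**Theorem 2.** *Let $g:\mathcal X\to\mathcal X$ be Borel and let $\delta\ge0$.*

*(a) Let $V$ be an RASM for $g$ with threshold $p$. There is an increasing concave piecewise linear function $\Psi$ such that $\Psi\circ V$ is an RASM for every closed loop $g'$ with $\sup|g'-g|\le\delta$. Its threshold $p'$ satisfies*
$$\frac{p'}{1-p'}\ge e^{-\kappa\delta}\frac p{1-p}.$$

*(b) Let $\mathbf x_{t+1}=\mathrm{clip}(\mathbf z_t+\sigma\omega_t)$, where $\mathbf z_t\in\mathcal X$ may depend on the entire past and $|\mathbf z_t-g(\mathbf x_t)|\le\delta$. From any initial state, the success and failure probabilities of this process are each within a factor $e^{\kappa\delta}$ of those of $g$.*

If $V$ is a neural network, then $\Psi$ is one more hidden ReLU layer applied to its output. The margin $\epsilon$ and the Lipschitz constant of $V$ play no role in the bound.

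**Extension to degenerate noise** The noise need not act on every state coordinate. Let $k$ divide $m$, and consider a system of order $k$,
$$\mathbf y_{t+1}=\mathrm{clip}\big(g(\mathbf y_t,\dots,\mathbf y_{t-k+1})+\sigma\omega_t\big),$$
where $\mathbf y_t$ and $g$ take values in $[0,1]^{m/k}$. The target and unsafe sets now constrain $\mathbf y_t$ for $t\ge1$.

**Corollary 1.** *Let $g$ be $L$-Lipschitz with $L\ge1$. There is $\kappa'=O(L^m\sigma^{-(m+1)})$ with the following property. Replacing $g$ by a Borel map $g'$ with $\sup|g'-g|\le\delta\le1/\kappa'$ changes the success and failure probabilities by a factor of at most $1+\kappa'\delta$.*

**Bounded noise** Theorem 2 is false for the triangular noise used in the experiments of Žikelić et al. Take noise supported on $[-\sigma,\sigma]^m$ and a constant map $g\equiv\mathbf z$ far from the boundary. Let the target be $\{x_1\le z_1-\sigma+\delta\}$ and the unsafe set be $\{x_1\ge z_1+\sigma\}$. Increasing $z_1$ by $\delta$ changes the success probability from $1$ to $0$, however small $\delta$ is.

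## 5 Computing Reach-avoid Policies

We now assume that $f$ is $L$-Lipschitz, with $L\ge1$, and can be evaluated approximately at chosen points. The sets $\mathcal X_0,\mathcal X_t,\mathcal X_u$ are nonempty, pairwise disjoint unions of closed cubes of a grid of side $1/k_0$. Let
$$q^*=\sup_{\mathbf x_0\in\mathcal X_0}\ \inf_{\text{policies}}\ \mathbb P_{\mathbf x_0}[\text{failure}],$$
where the infimum includes randomized and history-dependent policies.

**State Space Discretization** Given $\eta\in(0,1]$, set
$$R=2\sqrt m/\sigma,\qquad \hat H=2(34m/\sigma)^m,\qquad a=\frac{\eta}{10^5\hat H}.$$
Let $\tau$ be the largest number such that $\tau\le a\sigma/(2L(m+n))$ and $1/\tau$ is a multiple of $k_0$. Divide $\mathcal X$ and $\mathcal U$ into closed cubes of side $\tau$. A state cell $C_i$ is *target* or *unsafe* if it lies in the corresponding set, and *free* otherwise. Fix a Borel choice $c(\mathbf x)$ of a cell containing $\mathbf x$.

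**Learner** The algorithm uses two quantities from the proof of Theorem 1. For a distribution $\nu$ and a function $V$ with mean $\mu=\nu V$, define
$$T_\nu(t)=\begin{cases}\nu(V>t),&t\ge\mu,\\ \nu(V\le t),&t<\mu,\end{cases}$$
and
$$G_\nu(t)=\min\{\mu,t\}-\nu\min\{V,t\},\qquad M_\nu=\int_{\mathbb R}T_\nu(t)\,\rho(T_\nu(t))\,dt.\tag{2}$$
Thus $G_\nu(t)$ is the gain from a unit kink at $t$, and $M_\nu$ is the weighted mean deviation.

**Algorithm 1.**

1. For each free cell $i$ and action cell $u$, find $\hat{\mathbf z}_{iu}\in\mathcal X$ within $a\sigma/2$ of the value of $f$ at their centres.
2. Compute rational probability vectors $P_{iu}$ with $P_{iu}(j)$ within a factor $e^a$ of $\nu_{\hat{\mathbf z}_{iu}}(C_j)$.
3. Solve the resulting finite Markov decision process. Let $v_i$ be its least failure probability from $i$, and let $u_i$ be an optimal action. Let $\bar v$ be the largest $v_i$ over cells meeting $\mathcal X_0$.
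4. Let $G_i,M_i$ be given by (2) for $P_{iu_i}$ and the function $v$. Compute rationals $\hat M_i\in[M_i,2M_i]$. Minimize $\sum_jw_j$ subject to $w\ge0$ and $\sum_jw_jG_i(v_j)\ge\hat M_i$ for all free $i$.
5. Set $\Psi(t)=t+12a\sum_jw_j\min\{t,v_j\}$. Set $W_j=0$ on target cells and $W_j=\Psi(v_j)+a\bar v$ on all other cells.
6. Return the policy that plays the centre of $u_{c(\mathbf x)}$ when $c(\mathbf x)$ is free, and any fixed action otherwise. With $\zeta=a\tau/(8m)$, also return
$$V(\mathbf x)=\frac{\max_jW_j\,(1-\mathrm{dist}_\infty(\mathbf x,C_j)/\zeta)^+}{\Psi(\bar v)+a\bar v},\qquad p=1-\frac{\Psi(\bar v)+a\bar v}{\Psi(1)+a\bar v}.$$

**Theorem 3.** *The function $V$ is an RASM with threshold $p$ for the returned policy, and*
$$1-p\le(1+\eta)\,q^*,\qquad p\ge\frac{1-q^*}{1+\eta}.$$
*The algorithm evaluates $f$ at*
$$O\Big(\big(k_0+L/(\eta\sigma^{m+1})\big)^{m+n}\Big)$$
*points. For fixed $m,n$ and rational parameters, it runs in time polynomial in $k_0,L,1/\sigma,1/\eta$ and the input length, and $V$ is a ReLU network of polynomial size.*

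*Suppose instead that one can only sample successors of chosen state-action pairs. Then the same guarantees on $V$ and $p$ hold with probability $1-\alpha$ after $\mathrm{poly}(k_0,L,1/\sigma,1/\eta)\log(2/\alpha)$ samples.*

The returned policy is piecewise constant. To verify a given Lipschitz policy, we apply the algorithm to its closed loop with $n=0$. The sample bound does not involve $q^*$ because the noise law is known. Samples are needed only to locate $f$.

## 6 Lower Bounds

**Theorem 4.** *For every $m\ge2$ there are constants $c,C,L_0>0$ such that the following holds for all sufficiently small $\sigma$. There are an $L_0$-Lipschitz closed loop $g$ and sets $\mathcal X_0,\mathcal X_t,\mathcal X_u$ as in Section 5, with $k_0=O(1/\sigma)$, such that:*

1. *From every initial state, $g$ succeeds with probability at least $\frac12-c$.*
2. *Let $L\ge2L_0$, and let $Q\subseteq\mathcal X$ satisfy*
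$$|Q|\le\frac{c\,(L/\sigma^{m+1})^m}{\log^{m^2/2}(1/\sigma)}.$$
*Then some $L$-Lipschitz closed loop $g'$ agrees with $g$ on $Q$, satisfies*
$$\sup|g'-g|\le C\sigma^{m+1}\log^{(m-1)/2}(1/\sigma),$$
*and succeeds with probability at most $\frac12-3c$ from every initial state.*

The system performs an unbiased random walk along a curve that fills the cube at roughly the scale of the noise. A very small drift along the curve changes the exit probabilities, and this drift can be hidden between the points of $Q$.

Taking $Q=\emptyset$ shows that the dependence of $\kappa$ on $\sigma$ is optimal up to logarithmic factors. Now consider any verifier that accesses the closed loop by evaluation and is sound for all $L$-Lipschitz systems. It cannot certify the threshold $\frac12-2c$ for $g$ within the stated number of evaluations, whatever certificate it is given. Otherwise it would accept $g'$ too. Algorithm 1 certifies this threshold with $O((L/\sigma^{m+1})^m)$ evaluations.

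**Comparison to existing verifiers** Žikelić et al. check $\nu_{g(\tilde{\mathbf x})}V<V(\tilde{\mathbf x})-\tau K$ at grid points $\tilde{\mathbf x}$, where $K=L_V(L_f(L_\pi+1)+1)$ is built from $\ell_1$ Lipschitz constants. Badings et al. check that $\log\nu_{g(\tilde{\mathbf x})}e^V+\tau L_VL_f(L_\pi+1)$ is below a lower bound for $V$ on the cell.

**Proposition 1.** *There is a system with $L_f=1$ and a constant policy that succeeds with probability $1-e^{-\Omega(1/\sigma^2)}$, for which the following holds. On a uniform grid, both checks need $\tau\le3m\,e^{-1/(32\sigma^2)}$ to certify any $p\ge\frac12$, whatever certificate is used.*

## 7 Conclusion

In this work, we showed that under Gaussian noise the accuracy needed for a reach-avoid guarantee depends on the noise level and the dimension, and not on the time horizon. Relabelling the level sets of an RASM makes it robust. This gives nearly optimal certified control in polynomial time in fixed dimension, and verification at nearly optimal query cost.

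These are worst-case results, and we have not optimized the constants. Theorem 4 shows that exponential dependence on the dimension is unavoidable for general Lipschitz systems. A natural next step is to add the relabelling layer to learned certificates, where the linear program in Algorithm 1 may need far less weight than in the worst case.

## References

- Abate, A.; Giacobbe, M.; Ichtchenko, S.; and Roy, D. 2026. Complete ω-regular supermartingale certificates. arXiv:2605.21134.
- Abate, A.; Katoen, J.-P.; Lygeros, J.; and Prandini, M. 2010. Approximate model checking of stochastic hybrid systems. *European Journal of Control*.
- Akshay, S.; Bansal, S.; and Mahla, G. 2026. Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119.
- Badings, T.; Koops, W.; Junges, S.; and Jansen, N. 2025. Policy verification in stochastic dynamical systems using logarithmic neural certificates. *CAV*. arXiv:2406.00826.
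- Bazille, H.; Genest, B.; Jegourel, C.; and Sun, J. 2020. Global PAC bounds for learning discrete time Markov chains. *CAV*.
- Betz, V.; and Le Roux, S. 2016. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. arXiv:1412.6979.
- Braverman, M.; Grigo, A.; and Rojas, C. 2012. Noise vs computational intractability in dynamics. *ITCS*.
- Chatterjee, K. 2012. Robustness of structurally equivalent concurrent parity games. *FoSSaCS*.
- Dong, J.; Roth, A.; and Su, W. 2022. Gaussian differential privacy. *Journal of the Royal Statistical Society B*.
- Freidlin, M.; and Wentzell, A. 2012. *Random Perturbations of Dynamical Systems*. 3rd edition. Springer.
- Hellman, M.; and Cover, T. 1970. Learning with finite memory. *Annals of Mathematical Statistics*.
- O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*.
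- Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*.
- Thiede, E.; Van Koten, B.; and Weare, J. 2015. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
- Tkachev, I.; and Abate, A. 2014. Characterization and computation of infinite-horizon specifications over Markov processes. arXiv:1211.4346.
- Wang, F.-Y. 1997. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*.
- Xue, B. 2024. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2408.15572.
- Xue, B. 2026. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973.
- Xue, B.; and Ong, C.-H. L. 2026. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318.
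- Yang, C.; Littman, M.; and Carbin, M. 2022. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*.
- Žikelić, Đ.; Lechner, M.; Henzinger, T. A.; and Chatterjee, K. 2023. Learning control policies for stochastic systems with reach-avoid guarantees. *AAAI*. arXiv:2210.05308.

# Appendix

## A Proof of Theorem 1

Direct integration gives $\rho=\min\{R,1+\theta\}$. Moreover, the derivative of $\log(1/u)$ with respect to $\theta$ is $\rho$. Hence, if $\Delta(\nu,\nu')\le r$ and $u=\nu(E)$, then
$$u\,e^{-r(\rho(u)+r)}\le\nu'(E)\le u\,e^{r\rho(u)}.\tag{3}$$

We use the notation (2). We drop the subscript $\nu$ and use primes for quantities belonging to $\nu'$. We have
$$G(t)=\int_t^\infty T\quad(t\ge\mu),\qquad G(t)=\int_{-\infty}^tT\quad(t\le\mu).$$
The function $G$ is continuous, and its maximum is
$$D:=G(\mu)=\nu(V-\mu)^+=\nu(\mu-V)^+.$$

**Lemma 1.** *Let $w$ be a finitely supported measure on $[0,\infty)$ of mass $|w|$, with $\int G_\nu\,dw\ge M_\nu$. Suppose that $aR\le1$ and $4a|w|\le1$. Then*
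$$\Psi(v)=v+4a\int\min\{v,t\}\,dw(t)$$
*satisfies (1) whenever $\Delta(\nu,\nu')\le a$.*

*Proof.* By (3), $|\nu'(E)-\nu(E)|\le2a\,\nu(E)\rho(\nu(E))$ for every event $E$. Apply this to $\{V>t\}$ for $t\ge\mu$ and to its complement for $t<\mu$. Since the slopes of $\Psi$ lie in $[1,2]$,
$$\nu'(\Psi\circ V)-\nu(\Psi\circ V)=\int_0^\infty\big(\nu'(V>t)-\nu(V>t)\big)\,d\Psi(t)\le4aM.$$
On the other hand, $\Psi(\mu)-\nu(\Psi\circ V)=4a\int G\,dw\ge4aM$. ∎

**Lemma 2.** *There is a measure $w$ on $[0,\sup V]$, with at most $H$ atoms and mass at most $1000H$, such that $\int G_\nu\,dw\ge M_\nu$ for all $\nu\in\mathcal P$.*

*Proof.* If $D=0$ then $M=0$, so we consider only distributions with $D>0$. Let $s$ range over the powers of two in $[16,R]$. Define
$$B^+=\int_\mu^\infty T\,\mathbb 1[\rho(T)<16],\qquad A_s^+=\int_\mu^\infty T\,\mathbb 1[s\le\rho(T)<2s].$$
Define $B^-$ and $A_s^-$ by integrating over $(-\infty,\mu)$ instead. For either sign,
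$$B^\pm+\sum_sA_s^\pm=D.$$
Call $\nu$ *central* if both $B^+$ and $B^-$ are at least $D/2$. Call it *$(s,\pm)$-active* if $A_s^\pm\ge D/s^2$.

*Step 1: central distributions share a kink.* Let $\nu,\nu'$ be central, with $\Delta(\nu,\nu')\le1/16$ and $\mu\le\mu'$. If $t\ge\mu'$ and $\rho(T'(t))<16$, then (3) gives $T(t)\ge T'(t)/2.73$. Integrating, and arguing symmetrically below $\mu$, we obtain
$$D\ge G(\mu')\ge D'/5.46,\qquad D'\ge G'(\mu)\ge D/5.46.$$
Thus $G(\mu')\ge D/30$ and $G'(\mu)\ge D'/30$.

Cover $\mathcal P$ by $N(1/16)$ classes of diameter at most $1/16$. In each class that has a central member, choose one and place an atom of mass $1000$ at its mean. For each central $\nu$, these atoms contribute at least $33D$ to $\int G\,dw$.

*Step 2: active distributions share a kink.* Fix $s$ and a class of diameter at most $s/16$. For an $(s,+)$-active member $\nu$, write $A=A_s^+$ and
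$$[\mu,b]=\{t\ge\mu:G(t)\ge A/2\}.$$
Wherever $\rho(T)\ge s$, we have $T\le q:=e^{(1-s^2)/2}$. Therefore $A\le q(b-\mu)+G(b)$. Since $G(b)=A/2$, this gives
$$b-\mu\ge A/(2q).\tag{4}$$

We claim that the intervals of any two $(s,+)$-active members intersect. Suppose instead that $b<\mu'$. Set $\Lambda=e^{33s^2/256}$. By (3), an event whose probability $u$ satisfies $\rho(u)<2s$ loses at most a factor $\Lambda$ of its probability within the class. Applying this to the events $\{V>t\}$ counted in $A'$ gives $A'\le\Lambda G(\mu')\le\Lambda A/2$. Since $\nu'$ is active,
$$D'\le s^2\Lambda A/2.\tag{5}$$

Markov's inequality gives $\nu(V\le\mu+2D)\ge1/2$. Hence $\nu'(V\le\mu+2D)\ge1/(2\Lambda)$. Using (4) and $D\le s^2A$,
$$D'=\nu'(\mu'-V)^+\ge\frac{\mu'-\mu-2D}{2\Lambda}\ge\frac A{2\Lambda}\Big(\frac1{2q}-2s^2\Big).\tag{6}$$
Together, (5) and (6) give $1/q\le6s^2\Lambda^2$, that is,
$$e^{31s^2/128-1/2}\le6s^2.$$
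This is false for $s\ge16$, which proves the claim.

Pairwise intersecting compact intervals have a common point. Place an atom of mass $18s$ there. Do this for every $s$ and for each of the $N(s/16)$ classes that has an active member. Treat the sign $-$ by applying the same argument to $-V$. For each $\nu$, these atoms contribute at least $9\Sigma$ to $\int G\,dw$, where
$$\Sigma=\sum_{(s,\pm)\text{ active}}sA_s^\pm.$$

*Step 3: the kinks suffice.* The inactive terms contribute at most $2\sum_s2s\cdot D/s^2\le D/2$ to $M$. Hence
$$M\le16(B^++B^-)+D/2+2\Sigma\le33D+2\Sigma.$$
If $\nu$ is central, Steps 1 and 2 cover this amount.

Otherwise, $B^\pm<D/2$ for one of the signs. The inactive terms of that sign sum to at most $D/192$, so its active terms sum to at least $D/3$. Thus $\Sigma\ge16D/3$ and $M\le9\Sigma$, which Step 2 covers.

The total mass is at most $1000N(1/16)+36\sum_ssN(s/16)\le1000H$. The number of atoms is at most $N(1/16)+2\sum_sN(s/16)\le H$. Each atom lies where some $G_\nu$ is positive, hence in $[0,\sup V]$. ∎

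Since $H\ge R/2$, the assumption $a\le1/(4000H)$ implies $aR\le1$. Theorem 1 follows from Lemmas 1 and 2. ∎

## B Proof of Theorem 2 and Corollary 1

From now on, $R=2\sqrt m/\sigma$.

**Lemma 3.** *Let $k$ divide $m$. Let $P$ be the law of $(\mathbf y_1,\dots,\mathbf y_k)$, where $\mathbf y_i=\mathrm{clip}(\mathbf z_i+\sigma\omega_i)$ and $\mathbf z_i\in[0,1]^{m/k}$ is a Borel function of $\mathbf y_1,\dots,\mathbf y_{i-1}$. Define $P'$ in the same way from functions $\mathbf z_i'$. If $\sum_i|\mathbf z_i'-\mathbf z_i|^2\le\delta^2$ everywhere, then $\Delta(P,P')\le\delta/\sigma$.*

*Proof.* Assume $\delta>0$. Let $P_\alpha$ be defined by the functions $(1-\alpha)\mathbf z_i+\alpha\mathbf z_i'$ for $\alpha\in[0,1]$. These laws have the same null sets. Let $E$ be a non-null event. Differentiating the joint density of the unclipped variables gives
$$\frac d{d\alpha}\log P_\alpha(E)=\frac\delta\sigma\,\mathbb E[Z\mid E],\qquad Z=\frac1\delta\sum_i\langle\mathbf z_i'-\mathbf z_i,\omega_i\rangle.$$

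The coefficient of $\omega_i$ is determined before step $i$, and the squared norms of the coefficients sum to at most $1$. The Gaussian exponential martingale therefore gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. By Jensen's inequality, $e^{\lambda\mathbb E[Z\mid E]}\le e^{\lambda^2/2}/P_\alpha(E)$. Optimizing over $\lambda$ gives
$$|\mathbb E[Z\mid E]|\le\sqrt{2\log(1/P_\alpha(E))}.$$

Now condition on $\mathbf y_1,\dots,\mathbf y_k$. A noise coordinate that was not clipped has absolute value at most $1/\sigma$. One that was clipped is, up to sign, a standard Gaussian conditioned to exceed some $b\in[0,1/\sigma]$. Its mean is at most $b+1\le2/\sigma$. By Cauchy–Schwarz, $|\mathbb E[Z\mid E]|\le R$.

The two bounds give $|\frac d{d\alpha}\theta(P_\alpha(E))|\le\delta/\sigma$. Integrate over $\alpha$. ∎

With $k=1$, we obtain $\Delta(\nu_{\mathbf z},\nu_{\mathbf z'})\le|\mathbf z-\mathbf z'|/\sigma$. Covering $\mathcal X$ by cubes shows that $\mathcal P=\{\nu_{\mathbf z}:\mathbf z\in\mathcal X\}$ satisfies
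$$H(\mathcal P)\le\sum_{s\le R}s\Big\lceil\frac{16\sqrt m}{\sigma s}\Big\rceil^m\le\Big(\frac{18\sqrt m}\sigma\Big)^m\sum_ss^{1-m}\le2\Big(\frac{18\sqrt m}\sigma\Big)^m,\tag{7}$$
where $s$ ranges over $1,2,4,\dots$.

Let $V\ge0$ be bounded and Borel, and choose a positive integer $J\ge\kappa\delta$. Apply Theorem 1 with $a=\delta/(J\sigma)$ to $V$, then to $\Psi_1\circ V$, and so on, obtaining $\Psi_1,\dots,\Psi_J$. Their composition $\Psi$ is concave and piecewise linear, vanishes at $0$, and has slopes in $[1,e^{\kappa\delta}]$. Dividing the segment from $\mathbf z$ to $\mathbf z'$ into $J$ equal parts and chaining (1) gives
$$\nu_{\mathbf z'}(\Psi\circ V)\le\Psi(\nu_{\mathbf z}V)\qquad\text{whenever }|\mathbf z-\mathbf z'|\le\delta.\tag{8}$$

**Part (a).** Let $\lambda=1/(1-p)$, $W=\Psi\circ V/\Psi(1)$ and $\lambda'=\Psi(\lambda)/\Psi(1)$. Then $W\le1$ on $\mathcal X_0$ and $W\ge\lambda'$ on $\mathcal X_u$. If $\mathbf x\notin\mathcal X_t$ and $W(\mathbf x)<\lambda'$, then $V(\mathbf x)<\lambda$. By (8),
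$$\nu_{g'(\mathbf x)}W\le\frac{\Psi(V(\mathbf x)-\epsilon)}{\Psi(1)}\le W(\mathbf x)-\frac\epsilon{\Psi(1)}.$$
So $W$ is an RASM with threshold $p'=1-1/\lambda'$, and
$$\frac{p'}{1-p'}=\frac{\Psi(\lambda)-\Psi(1)}{\Psi(1)}\ge e^{-\kappa\delta}(\lambda-1)=e^{-\kappa\delta}\frac p{1-p}.$$
The required relabelling is $\Psi/\Psi(1)$.

**Part (b).** The measures $\nu_{\mathbf z}$ have uniformly bounded density ratios. If $\mathcal X_t$ is null for them, both processes almost surely succeed exactly when they start in $\mathcal X_t$. Otherwise $\inf_{\mathbf z}\nu_{\mathbf z}(\mathcal X_t)>0$, and both reach $\mathcal X_t\cup\mathcal X_u$ almost surely.

In the latter case, let $q(\mathbf x)$ be the failure probability of $g$ from $\mathbf x$. This Borel function is $0$ on $\mathcal X_t$, is $1$ on $\mathcal X_u$, and satisfies $q(\mathbf x)=\nu_{g(\mathbf x)}q$ elsewhere. Apply (8) with $V=q$. Along the perturbed process, $\Psi(q(\mathbf x_t))$ stopped on $\mathcal X_t\cup\mathcal X_u$ is a bounded supermartingale. By optional stopping, the perturbed failure probability $q'$ is at most $\Psi(q(\mathbf x_0))/\Psi(1)$. Hence
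$$q'\le e^{\kappa\delta}q(\mathbf x_0),\qquad1-q'\ge e^{-\kappa\delta}(1-q(\mathbf x_0)).$$
The same argument with $V=1-q$ gives the other two inequalities. ∎

**Corollary 1.** Let $P_{\mathbf x}$ and $P'_{\mathbf x}$ be the laws of the next block of $k$ outputs from state $\mathbf x$, under $g$ and $g'$. By Lemma 3,
$$\Delta(P_{\mathbf x},P_{\tilde{\mathbf x}})\le\sqrt k\,L|\mathbf x-\tilde{\mathbf x}|/\sigma,\qquad\Delta(P_{\mathbf x},P'_{\mathbf x})\le\sqrt k\,\delta/\sigma.$$
As in (7), the family $\{P_{\mathbf x}\}$ has $H\le H':=2(18\sqrt{mk}\,L/\sigma)^m$. Set $\kappa'=4000\sqrt k\,H'/\sigma$.

Let $q(\mathbf x)$ be the failure probability under $g$. A block is itself a state. Define $V=0$ on blocks that meet the target first, $V=1$ on blocks that meet the unsafe set first, and $V=q$ on blocks that meet neither. Then $q(\mathbf x)=P_{\mathbf x}V$. Apply Theorem 1 to $V$ and to $1-V$, and repeat the proof of part (b) for the sequence of blocks. ∎

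## C Proof of Theorem 3

**The finite model.** For $(\mathbf x,\mathbf u)$ in the product of cells $i$ and $u$, we have $|f(\mathbf x,\mathbf u)-\hat{\mathbf z}_{iu}|\le a\sigma$. Overlaps of distinct cells are null for every $\nu_{\mathbf z}$. By Lemma 3 and Step 2 of the algorithm, for $\mathbf y\sim\nu_{f(\mathbf x,\mathbf u)}$,
$$\Delta\big(\text{law of }c(\mathbf y),\,P_{iu}\big)\le2a.\tag{9}$$
Rows whose points $\hat{\mathbf z}_{iu}$ are within $\sigma s/32$ of each other are at distance at most $s/32+2a\le s/16$. As in (7), the family of all rows has $H\le\hat H$.

All entries of the rows are positive, so every policy in the finite model is absorbed almost surely. For free $i$, it follows that $0<v_i<1$ and $v_i=P_{iu_i}v=\min_uP_{iu}v$. Every cell meeting $\mathcal X_0$ is free, so $0<\bar v<1$.

**The relabelling.** Each $G_i$ is affine between consecutive values of $v$, and these values include $0$ and $1$. Every atom from Lemma 2 can therefore be split between two neighbouring values of $v$ without changing the integral of any $G_i$. So the optimum in Step 4 is at most $2000\hat H$, and $\Psi$ has slopes in $[1,1+0.24\eta]$. By Lemma 1,
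$$P'(\Psi\circ v)\le\Psi(v_i)\qquad\text{whenever }\Delta(P',P_{iu_i})\le3a.\tag{10}$$

**The RASM conditions.** Let $\hat W$ be the numerator of $V$. It is continuous and nonnegative. Let $c^+(\mathbf y)$ maximize $W_j$ among cells at $\ell_\infty$-distance less than $\zeta$ from $\mathbf y$, with ties broken in a fixed order. Then
$$W_j\le\hat W(\mathbf y)\le W_{c^+(\mathbf y)}\qquad\text{for }\mathbf y\in C_j.$$
The first inequality gives $V\ge1/(1-p)$ on $\mathcal X_u$. A cell within $\zeta$ of $\mathcal X_0$ meets $\mathcal X_0$, so the second gives $V\le1$ on $\mathcal X_0$.

Next we compare $c^+$ with $c$. The event $\{c^+=j\}$ lies between two boxes. They are obtained by moving each facet of $C_j$ that is not in $\partial\mathcal X$ inwards or outwards by $\zeta$. Since $\tau\le\sigma^2/10$, each one-dimensional Gaussian density varies by a factor of at most $2$ on any subinterval of $[0,1]$ of length $3\tau$. Both boxes therefore have $\nu_{\mathbf z}$-measure between $(1-4\zeta/\tau)^m$ and $(1+4\zeta/\tau)^m$ times $\nu_{\mathbf z}(C_j)$. Thus the laws of $c^+$ and $c$ agree within a factor $e^a$.

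Let $\mathbf x\notin\mathcal X_t$ with $V(\mathbf x)<1/(1-p)$. Then $i=c(\mathbf x)$ is free. Let $P'$ be the law of $c^+$ at the successor of $\mathbf x$. By (9), $\Delta(P',P_{iu_i})\le3a$. By (10),
$$\begin{aligned}\nu_{g(\mathbf x)}\hat W\le P'W&\le\Psi(v_i)+a\bar v\,\big(1-P'(\text{target cells})\big)\\&\le\hat W(\mathbf x)-a\bar v\,e^{-a}\inf_{\mathbf z}\nu_{\mathbf z}(\mathcal X_t).\end{aligned}$$
The subtracted term is a positive constant, so $V$ is an RASM. Its threshold satisfies
$$\frac p{1-p}=\frac{\Psi(1)-\Psi(\bar v)}{\Psi(\bar v)+a\bar v}\ge\frac1{1+\eta/4}\cdot\frac{1-\bar v}{\bar v}.\tag{11}$$

**Near-optimality.** Apply Theorem 1 to $1-v$, the family of all rows, and distance $2a$. This gives $\tilde\Psi$ with slopes in $[1,1+0.08\eta]$. Choose a cell $i_0$ with $v_{i_0}=\bar v$ that contains a point $\mathbf x_0\in\mathcal X_0$. Run any policy from $\mathbf x_0$, and put $i_t=c(\mathbf x_t)$ for $t\ge1$.

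For every action cell $u$, we have $P_{iu}(1-v)\le1-v_i$. By (9) and (1), the process $\tilde\Psi(1-v_{i_t})$, stopped on leaving the free cells, is a supermartingale. The success probability is therefore at most $\tilde\Psi(1-\bar v)/\tilde\Psi(1)$. Hence
$$\frac{1-q^*}{q^*}\le(1+0.08\eta)\frac{1-\bar v}{\bar v}.$$
Together with (11), this gives
$$\frac p{1-p}\ge\frac1{1+\eta}\cdot\frac{1-q^*}{q^*},$$
which implies both stated bounds on $p$.

**Complexity.** There are at most $\tau^{-(m+n)}$ evaluations, and $1/\tau=O(k_0+L/(\eta\sigma^{m+1}))$. Each cell probability is a product of one-dimensional Gaussian integrals and is at least $(\tau e^{-1/(2\sigma^2)}/3)^m$. So Step 2 needs polynomially many bits and polynomial time. Steps 3 and 4 solve rational linear programs of polynomial size. Each $M_i$ is a finite sum of nonnegative terms, each of which can be approximated within a factor $2$ in polynomial time. Finally, $V$ is built from polynomially many affine maps and maxima, so it is a ReLU network of polynomial size.

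**Samples.** Let $Y=\mathrm{clip}(z+\sigma\omega)$ be one coordinate of a sampled successor, and let $d=a\sigma/(4m)$. Both $\mathbb P[Y\le z+d]$ and $\mathbb P[Y\ge z-d]$ are at least $\frac12+\frac d{3\sigma}$. Take $O(a^{-2}\log(2/(\tau\alpha)))$ samples at each grid point. By Hoeffding's inequality and a union bound, all coordinatewise sample medians are within $d$ of their true values with probability at least $1-\alpha$. Rounding the medians to accuracy $d$ implements Step 1. ∎

## D Proof of Theorem 4

Throughout, $\sigma$ is sufficiently small in terms of $m$.

**The curve.** For a large constant $C_1=C_1(m)$, let
$$K=\Big\lfloor\frac1{C_1\sigma\sqrt{\log(1/\sigma)}}\Big\rfloor,\qquad h=\frac1{2K},\qquad r=\frac h{100}.$$
Divide $\mathcal X$ into $K^m$ cubes. Traverse them row by row in alternating directions, so that consecutive cubes share a facet. In each cube, join the centres of the entry and exit facets by a segment or by a quarter circle of radius $h$. Use segments in the first and last cubes. This gives a curve $\gamma:[0,\ell]\to\mathcal X$, parametrized by arclength, with $\ell=\Theta(r^{1-m})$. Its tangent $\dot\gamma$ is $(1/h)$-Lipschitz.

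The normal discs of radius $10r$ along each piece stay in its cube and are pairwise disjoint. Let $\mathcal T$ be their union. For $\mathbf y\in\mathcal T$, let $S(\mathbf y)$ be the parameter of the disc containing $\mathbf y$. On a straight piece, $S$ is a coordinate up to sign and translation. On a curved piece, it is $h$ times an angle, plus a constant. Thus $S$ is continuous and piecewise smooth, and $\nabla S$ is $\dot\gamma(S)$ times a number in $[1/1.1,1/0.9]$.

For $s\in I:=[h/2,\ell-h/2]$, the ball of radius $10r$ about $\gamma(s)$ lies in $\mathcal T$. For $|\xi|\le r$, it follows that
$$|S(\gamma(s)+\xi)-s|\le2r,\qquad\tfrac12\le\langle\nabla S(\gamma(s)+\xi),\dot\gamma(s)\rangle\le2,\tag{12}$$
the latter wherever the gradient exists.

Let $\mathcal X_t$ and $\mathcal X_u$ be the cubes of side $h$ concentric with the first and last cubes. Let $k_0=400mK$, and let $\mathcal X_0$ be a cube of the grid of side $1/k_0$ that contains $\gamma(\ell/2)$. Its diameter is at most $r$.

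**The systems.** Let $\xi$ have the law of $\sigma\omega$ conditioned on $|\sigma\omega|\le r$. Its density is at most $\sigma^{-m}$. Define
$$F(s)=\mathbb E\,S(\gamma(s)+\xi),\qquad s\in I.$$
By (12), $|F(s)-s|\le2r$ and $F$ has slopes in $[\frac12,2]$. Moreover,
$$\sigma^2/8\le\mathrm{Var}\,S(\gamma(s)+\xi)\le2m\sigma^2.\tag{13}$$
The upper bound follows from $|\nabla S|\le10/9$. For the lower bound, condition on the part of $\xi$ orthogonal to $\dot\gamma(s)$. The remaining component is conditionally symmetric and has second moment at least $\sigma^2/2$. By (12), $S$ increases in that component with slope at least $\frac12$.

Define $\Gamma=\gamma\circ F^{-1}$ on $[3h/4,\ell-3h/4]$, and extend it by constants to $\mathbb R$. It is $2$-Lipschitz. Let $\chi:\mathcal X\to[0,1]$ be $(1/r)$-Lipschitz, equal to $1$ within distance $r$ of $\gamma(I)$, and equal to $0$ beyond distance $2r$. Put $\beta=\sigma^2/\ell\le r$. For a Lipschitz function $b:\mathcal X\to[0,\beta]$, define
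$$g_b(\mathbf y)=\chi(\mathbf y)\,\Gamma\big(S(\mathbf y)+b(\mathbf y)\big)+(1-\chi(\mathbf y))\,\mathbf y.$$
This map takes values in $\mathcal X$. On the support of $\chi$, we have $|\Gamma(S+b)-\mathbf y|=O(r)$. Hence $g_b$ is $(L_0+2\,\mathrm{Lip}(b))$-Lipschitz for a constant $L_0$.

Take $g=g_0$ and $g'=g_b$, where
$$b(\mathbf y)=\min\{\beta,\ (L/4)\,\mathrm{dist}(\mathbf y,Q)\}.$$
Then $g'$ is $L$-Lipschitz and agrees with $g$ on $Q$. Also,
$$\sup|g'-g|\le2\beta=O\big(\sigma^{m+1}\log^{(m-1)/2}(1/\sigma)\big).$$

**Truncated noise.** First run either system from $\mathcal X_0$ with noise $\xi$, taking $b=0$ in the case of $g$. Write $S_t=S(\mathbf x_t)$, and let $\vartheta$ be the first time that $S_t$ leaves $(3h/2,\ell-3h/2)$. Up to this time $\chi(\mathbf x_t)=1$, and
$$S_{t+1}=S_t+b(\mathbf x_t)+Z_{t+1}.$$
Here $Z_{t+1}$ is a martingale difference with $|Z_{t+1}|\le4r$ and conditional variance as in (13). The steps of $S_t$ have size at most $5r$, so $\vartheta$ is also the first time at which the process is in $\mathcal X_t\cup\mathcal X_u$.

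Before $\vartheta$, the expected increment of $S_t^2$ is at least $\sigma^2/8$. Hence $\mathbb E\vartheta\le8\ell^2/\sigma^2$. In the other direction,
$$\ell/4\le\mathbb E|S_\vartheta-S_0|\le\beta\,\mathbb E\vartheta+\sigma\sqrt{2m\,\mathbb E\vartheta}.$$
This gives $\mathbb E\vartheta\ge c_1\ell^2/\sigma^2$ with $c_1=1/(128m)$. Optional stopping yields
$$\mathbb P[\text{failure}]=\frac12+\frac1\ell\,\mathbb E\sum_{t<\vartheta}b(\mathbf x_t)+O(r/\ell).\tag{14}$$
For $g$, this equals $\frac12+o(1)$.

**Visits near $Q$.** Now consider $g'$. The set $B=\{b<\beta\}$ has volume at most $|Q|(8\beta/L)^m$. Write $\mu_t=S_t+b(\mathbf x_t)$.

Fix $v\in[0,\ell]$. Let $\varphi$ be the $C^1$ convex function that vanishes to the left of $v-8r$ and has $\varphi''=\mathbb 1_{[v-8r,v+8r]}$. It is nondecreasing and $16r$-Lipschitz. Before $\vartheta$, the conditional expected increment of $\varphi(S_t)$ is nonnegative. By (13), it is at least $\sigma^2/16$ when $|\mu_t-v|\le4r$. Therefore
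$$\mathbb E\,\#\{t<\vartheta:|\mu_t-v|\le4r\}\le256\,r\ell/\sigma^2.$$

The conditional density of $\mathbf x_{t+1}$ is at most $\sigma^{-m}$. It vanishes at $\mathbf y$ unless $\mathbf y\in\mathcal T$ and $|S(\mathbf y)-\mu_t|\le4r$. Integrating over $B$ gives
$$\mathbb E\,\#\{t<\vartheta:\mathbf x_t\in B\}\le1+256\,r\ell\,\sigma^{-m-2}\,|Q|\,(8\beta/L)^m.$$
Recall that $\beta=\sigma^2/\ell$ and $\ell=\Theta(r^{1-m})$. The right side is therefore at most $c_1\ell^2/(2\sigma^2)$ whenever $|Q|\le c_2(L/(\sigma r^m))^m$, for a suitable constant $c_2>0$. Since $r=\Theta(\sigma\sqrt{\log(1/\sigma)})$, this condition follows from the hypothesis on $|Q|$ when $c$ is small.

Consequently,
$$\mathbb E\sum_{t<\vartheta}b(\mathbf x_t)\ge\beta\cdot\frac{c_1\ell^2}{2\sigma^2}=\frac{c_1\ell}2.$$
By (14), $g'$ fails with probability at least $\frac12+\frac{c_1}2-o(1)$.

**Removing the truncation.** Couple $\sigma\omega_t$ with its truncated version so that they agree whenever $|\sigma\omega_t|\le r$. The trajectories then differ by time $\vartheta$ with probability at most
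$$\mathbb E\vartheta\cdot\mathbb P[|\sigma\omega|>r]\le\frac{8\ell^2}{\sigma^2}\cdot2m\,e^{-r^2/(2m\sigma^2)}.$$
This is $o(1)$ if $C_1$ is large enough. Taking $c\le c_1/8$ proves both claims. ∎

## E Proof of Proposition 1

Let $\mathcal U=\mathcal X$ and $f(\mathbf x,\mathbf u)=\mathbf u$, and let the policy always play the centre $\mathbf z$ of the cube. Take
$$\mathcal X_0=[3/8,5/8]^m,\qquad\mathcal X_t=\{x_1\le1/4\},\qquad\mathcal X_u=\{x_1\ge7/8\}.$$
Write $\nu=\nu_{\mathbf z}$ and $q=\nu(\mathcal X_t)$. Then $q\le\frac12e^{-1/(32\sigma^2)}$. The failure probability is at most $\nu(\mathcal X_u)/q=e^{-\Omega(1/\sigma^2)}$.

Suppose that the first check accepts $V$ with $p\ge\frac12$. Since $K\ge2L_V$, every non-target state with $V(\mathbf x)<1/(1-p)$ satisfies $V(\mathbf x)\ge\nu V+\tau L_V$. Applying this to an initial state gives $\nu V+\tau L_V\le1$. The inequality therefore holds at all non-target states. Integrating it gives
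$$\nu V\ge(1-q)(\nu V+\tau L_V),$$
so $\tau L_V\le q$. Conditions 1 and 2 of Definition 1 force $L_V\ge1/m$. Hence $\tau\le mq$.

For the second check, $V\le0$ on $\mathcal X_0$ and $V\ge\log2$ on $\mathcal X_u$, so $L_V\ge(\log2)/m$. The same argument gives $V\ge\log\nu e^V+\tau L_V$ outside $\mathcal X_t$. Exponentiating and integrating gives $1\ge(1-q)e^{\tau L_V}$. Thus $\tau L_V\le2q$, and $\tau\le3mq$. ∎
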